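\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\p}{\mathrm P}
\newcommand{\pinfo}{\mathrm P_1}
\newcommand{\psep}{\mathrm P_{\mathrm{sep}}}

\title{Entangled inputs help on entanglement-breaking wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikku, Berta and Renes proved that entangled inputs do not increase the private capacity of a wiretap channel whose two outputs are classical. Shor proved the same for the classical capacity of every entanglement-breaking channel. We show that the natural common generalization of these theorems is false. For every $\varepsilon>0$ there is a finite-dimensional entanglement-breaking wiretap channel, with a classical adversary, on which inputs that are separable across channel uses achieve at most $\varepsilon$ private bits per use at any block length, while entangled inputs achieve at least $1/\varepsilon$. When the legitimate receiver is classical and the adversary is quantum, we prove the weaker statement that the difference between the two rates is unbounded. In both cases the difference remains unbounded when the input consists of a classical symbol and a quantum register of fixed, sufficiently large dimension. The channels are obtained by the probabilistic method, and their alphabets and output dimensions grow with the gap.
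\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a quantum channel is whether the sender gains by entangling the inputs to different uses. For ordinary classical communication this can happen \cite{hastings}. It cannot happen if the channel is entanglement-breaking, that is, if it measures its input and prepares a state that depends on the outcome \cite{shor}.

We study the same question for private communication. A wiretap channel $\cW_{BC|A}$ connects a sender Alice to a legitimate receiver Bob and an adversary Charlie. Its private information and private capacity are \cite{devetak,cwy}
\begin{equation}\label{eq:cap}
\pinfo(\cW)=\max_{p_V,\rho_A^v}\big[I(V:B)-I(V:C)\big],\qquad
\p(\cW)=\sup_n\frac1n\pinfo(\cW^{\otimes n}).
\end{equation}
Let $\psep(\cW)$ be the same regularization, with each $\rho^v_{A^n}$ required to be fully separable across the $n$ uses. This is the capacity with unentangled codewords, and
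\begin{equation}\label{eq:chain}
\pinfo(\cW)\le\psep(\cW)\le\p(\cW).
\end{equation}
A gap in the first inequality comes from classical correlations between uses. A gap in the second comes from entanglement.

Tikku, Berta and Renes \cite{tbr} showed that the first inequality can be strict as soon as one receiver is quantum. They also asked whether entangled inputs can help when both receivers are classical, even though the channels to them break entanglement. Extending the argument of Csisz\'ar and K\"orner \cite{ck}, they proved that all three quantities then coincide. Together with Shor's theorem, this suggests that $\psep=\p$ for all entanglement-breaking wiretap channels.

We show that a single quantum output already destroys this equality. For every sufficiently large power of two $k$ and every integer $G\ge k^2$, we construct an entanglement-breaking channel with classical Charlie such that
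\[
\psep=O\Big(\frac{G\log^4k}{k^2}\Big)\qquad\text{and}\qquad \p\ge\frac{G}{3k}
\]
(Theorem~\ref{thm:bob}). Its input is a classical symbol together with a $k$-dimensional quantum register. Adding erasures gives channels with $\psep\le\varepsilon$ and $\p\ge1/\varepsilon$ (Corollary~\ref{cor:eps}). Exchanging the two outputs gives channels with classical Bob for which $\p-\psep$ is unbounded (Theorem~\ref{thm:charlie}).

To our knowledge, no entanglement-breaking wiretap channel with $\psep<\p$ was known. A channel with non-additive Holevo information and a trivial adversary has such a gap (compare \cite[Appendix A]{guha}), but it cannot be entanglement-breaking. The large additivity violations of \cite{lwzg,ss} and the recent superactivation results \cite{zw,uhe} use a quantum erasure channel and give Charlie the whole environment. In that model, an entanglement-breaking channel to Bob has no private capacity. The improved encoders of Hayashi and Salek \cite{hs} for an example from \cite{tbr}, and the separable superactivation scheme of El Ayachi and Rezki \cite{er}, give lower bounds on $\psep$. What we need is an upper bound on this regularized quantity.

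The usual converse cannot supply one that lies below $\p$. It starts from the identity
\[
I(V:B^n)-I(V:C^n)=\sum_i\big[I(V:B_i|B^{<i}C^{>i})-I(V:C_i|B^{<i}C^{>i})\big]
\]
and maximizes each term over the side information. For an entanglement-breaking channel, $A_i$ is separable from $B^{<i}C^{>i}$ whatever the input. A maximization over separable side information therefore bounds $\p$ as well. We use a different property of separable inputs: given their classical description, one can generate many independent copies of the output.

The argument draws on several known ideas. The quantum outputs are fingerprints \cite{bcww}, chosen at random so that they hide their labels, in the spirit of \cite{gi}. Entanglement enters through the correlation test for mutually unbiased bases \cite{spengler}. In the converse, we amplify many tests on a few copies, as in shadow tomography \cite{aaronson}, and we remove correlations by conditioning on a random amount of data, as in the pinning lemma \cite{montanari,rt}.

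Section~\ref{sec:setting} introduces the notation and the channel. Section~\ref{sec:properties} states what entangled and separable inputs can achieve on it. Sections~\ref{sec:bob} and~\ref{sec:charlie} treat quantum Bob and quantum Charlie, and Section~\ref{sec:discussion} lists open questions. The longer estimates are proved in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Systems and entropies}

Quantum systems are finite-dimensional, and classical variables are identified with diagonal states. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, and $h_2$ for the binary entropy. Logarithms are in base two. For an event $E$, the symbol $I(F:R|U,E)$ denotes $I(F:R|U)$ in the state conditioned on $E$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Fingerprints, hashes and seeds}

Throughout, $k\ge k_0$ is a power of two, where $k_0$ is a sufficiently large absolute constant, and $G\ge k^2$ is an integer. Put
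\[
d=2k^6,\quad D=d^G,\quad \ell=\log D,\quad q=D^6,\quad M=4\log k,\quad N=k(k+1),\quad \cX=\mathbb F_q^{2M}.
\]
Errors will be measured in the units
\begin{equation}\label{eq:units}
\gamma=\frac{\ell}{k^2}\ge6\log k,\qquad \beta=\gamma\log^3k=O\Big(\frac{G\log^4k}{k^2}\Big).
\end{equation}

A \emph{hash} of a label $x\in\cX$ is a pair $(h,h(x))$, where $h:\cX\to\mathbb F_q$ is a uniformly random linear functional. Different hashes always use independent functionals. Two distinct labels have the same value under $h$ with probability $1/q$.

A \emph{fingerprint} of $x$ is the state $\psi_x$ from the next lemma, which is proved in Appendix~\ref{app:finger}.

\begin{lemma}[Fingerprints]\label{lem:finger}
There are pure states $\psi_x$, $x\in\cX$, on $\mathbb C^D$ with the following properties.
\begin{itemize}
\item[(i)] Let $8\gamma\le a\le\ell$, and let $0\le T\le\id$ satisfy $\tr T\le2^{-a/2}D$. Then at most $D^3$ labels have $\tr[T\psi_x]>2^{-a/8}$.
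\item[(ii)] For uniform $x$, we have $H(\E\,\psi_x)\ge\ell-2$ and $H(\E\,\psi_x\otimes\psi_x)\le2\ell-0.9G$.
\end{itemize}
\end{lemma}

The non-identity Pauli operators on $\mathbb C^k$ split into $k+1$ maximal commuting classes, whose eigenbases are mutually unbiased \cite{bbrv}. Let $\Pi_\sigma$, $\sigma\in\Sigma$, be the $N$ rank-one projectors of these bases. Complex conjugation changes a Pauli operator at most by a sign, so $\overline{\Pi_\sigma}=\Pi_{\bar\sigma}$ for an involution $\sigma\mapsto\bar\sigma$ of $\Sigma$.

The outcome of the measurement $\{\Pi_\sigma/(k+1)\}$ is called the \emph{seed}. Parseval's identity in each commuting class gives $\sum_\sigma\tr[\Pi_\sigma\phi]^2=1+\tr\phi^2$ for every state $\phi$. The distribution $p$ of the seed therefore always satisfies
\begin{equation}\label{eq:seed}
p(\sigma)\le\frac1k,\qquad\sum_\sigma p(\sigma)^2\le\frac2{k^2}.
\end{equation}

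\subsection{Wiretap channels}

\begin{definition}
A wiretap channel is entanglement-breaking if $\cW(\rho)=\sum_o\tr[\Lambda_o\rho]\,\omega^o_{BC}$ for a finite POVM $\{\Lambda_o\}$ and states $\omega^o_{BC}$.
\end{definition}

This is a condition on the joint channel to $BC$, and it implies that both marginal channels break entanglement. All our examples come from one such channel.

\begin{definition}[Table channel]
The input consists of a register $\mathbb C^k$ and a register with a basis labelled by tables $w:\Sigma\to\cX$. The channel measures the first register to obtain a seed $\sigma$, and measures the second in its basis to obtain $w$. It has two outputs.
\begin{itemize}
\item The quantum output $Q=(\sigma,F)$ consists of the seed and a system $F$ in the state $\psi_{w(\sigma)}$.
\item The classical output $Y$ consists of $M$ hashes of each of the $N$ entries of $w$.
\end{itemize}
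In $\cW[k,G]$, Bob receives $Q$ and Charlie receives $Y$. In $\widetilde\cW[k,G]$, Bob receives $Y$ and Charlie receives $Q$.
\end{definition}

The design can be understood as follows. If a label appears in two entries, its $2M$ hashes are almost independent, so $Y$ does not show the repetition. Two fingerprints of the label do show it, through about $G$ bits of mutual information, provided the seeds select both entries. With entanglement this happens with probability about $1/k$ per pair of uses. Without it, \eqref{eq:seed} limits the probability to $2/k^2$. Repeating a label more often would compensate, but $Y$ would then reveal the repetition. The converse has to show that no other code does much better.

\section{Properties of entangled and separable inputs}\label{sec:properties}

We first show that correlation between two outputs can be converted into a private rate. The message is the choice of which uses are paired.

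\begin{lemma}[Pairing]\label{lem:pairing}
If $\cW$ is entanglement-breaking, then every two-use input $\rho_{A_1A_2}$ gives
\[
\p(\cW)\ge\tfrac12\big[I(B_1:B_2)-I(C_1:C_2)\big].
\]
\end{lemma}

\begin{proof}
Take $n$ left uses and $n$ right uses. Let $V$ be a uniformly random permutation, and send $\rho$ into left use $i$ and right use $V(i)$ for every $i$. On each side separately, the outputs are in a product state that does not depend on $V$. Hence
\[
I(V:B^{2n})=nI(B_1:B_2)-I(B_{\rm left}:B_{\rm right}),\qquad I(V:C^{2n})\le nI(C_1:C_2).
\]
Let $O_{\rm left}$ and $O_{\rm right}$ be the strings of outcomes of the channel's POVM, which has $r$ elements, say. Their joint law is invariant under permutations of $O_{\rm right}$. Given its type, $O_{\rm right}$ is thus independent of $O_{\rm left}$. By data processing,
\[
I(B_{\rm left}:B_{\rm right})\le I(O_{\rm left}:O_{\rm right})\le r\log(n+1).
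\]
Divide by $2n$ and let $n\to\infty$ in \eqref{eq:cap}.
\end{proof}

For the table channel we use the following \emph{paired input}. The two registers $\mathbb C^k$ are in the state $|\Phi\rangle=k^{-1/2}\sum_j|jj\rangle$. The first table $w$ is uniformly random, and the second is $\sigma\mapsto w(\bar\sigma)$.

\begin{lemma}[Entangled inputs]\label{lem:pair}
The paired input satisfies
\begin{align}
I(Q_1:Q_2)&\ge\frac{0.9G-4}{k+1},& I(Y_1:Y_2)&\le\frac1D,\label{eq:pair1}\\
I(w:Q_1Q_2)&\le2\ell-\frac{0.9G}{k+1},& I(w:Y_1Y_2)&\ge2NM\log q-\frac1D.\label{eq:pair2}
\end{align}
\end{lemma}

\begin{proof}
The seeds are independent of $w$. Since $\langle\Phi|\Pi_\sigma\otimes\Pi_{\bar\sigma}|\Phi\rangle=1/k$, the event $\sigma_2=\bar\sigma_1$ has probability $N/(k(k+1)^2)=1/(k+1)$. On this event the two selected labels are equal, and otherwise they are independent. Writing $H_1$ and $H_2$ for the two entropies in Lemma~\ref{lem:finger}(ii), we get
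\[
I(w:Q_1Q_2)=H(F_1F_2|\sigma_1\sigma_2)=\frac{2kH_1+H_2}{k+1},\qquad
I(Q_1:Q_2)=I(\sigma_1:\sigma_2)+\frac{2H_1-H_2}{k+1}.
\]
Both bounds for $Q$ follow from Lemma~\ref{lem:finger}(ii) and $H_1\le\ell$.

Each entry of $w$ is hashed by $2M$ independent functionals on $\mathbb F_q^{2M}$. Their expected rank is at least $2M-\sum_{j=0}^{2M-1}q^{j-2M}\ge2M-1/(q-1)$. As $N\log q/(q-1)\le1/D$, this proves the bound on $I(w:Y_1Y_2)$. Finally, $Y_1$ and $Y_2$ are independent given $w$, so
\[
I(Y_1:Y_2)=I(w:Y_1)+I(w:Y_2)-I(w:Y_1Y_2)\le2NM\log q-I(w:Y_1Y_2).\qedhere
\]
\end{proof}

Now consider a finite ensemble of fully separable inputs to $n$ uses, labelled by $V$. We may dephase the table registers, because the channel measures them. The ensemble is then described by a finite random variable $\lambda$ that determines $V$, tables $w_1,\dots,w_n$, and a product state $\phi_1\otimes\dots\otimes\phi_n$ of the registers $\mathbb C^k$. The distribution of $\lambda$ is arbitrary.

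\begin{proposition}[Separable inputs]\label{prop:sep}
For every $n$ and every such ensemble,
\begin{align}
I(V:Q^n)-I(V:Y^n)&\le O(n\beta),\label{eq:sep1}\\
I(\lambda:Y^n)-I(\lambda:Q^n)&\le n(NM\log q-\ell)+O(n\beta).\label{eq:sep2}
\end{align}
\end{proposition}

The proof has two steps. Appendix~\ref{app:compare} shows that if any system is correlated with a fingerprint, then a few conditionally independent copies of that system are correlated with a hash of the same label. Appendix~\ref{app:sep} applies this to the other channel outputs, and deduces that the $n$ fingerprints are nearly independent once a random selection of hashes is known.

\section{Quantum receiver Bob}\label{sec:bob}

When Bob holds the quantum output, separable inputs can be limited to an arbitrarily small fraction of the capacity.

\begin{theorem}\label{thm:bob}
For every power of two $k\ge k_0$ and every integer $G\ge k^2$, the channel $\cW=\cW[k,G]$ is entanglement-breaking, has a classical adversary, and satisfies
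\[
\psep(\cW)=O\Big(\frac{G\log^4k}{k^2}\Big),\qquad\p(\cW)\ge\frac G{3k}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:sep1} and \eqref{eq:units}. Lemma~\ref{lem:pairing} and \eqref{eq:pair1} give
\[
\p(\cW)\ge\frac12\Big(\frac{0.9G-4}{k+1}-\frac1D\Big)\ge\frac G{3k}.\qedhere
\]
\end{proof}

The bound on $\psep$ is tight up to the factor $\log^4k$. Indeed, replace $\Phi$ by the maximally mixed state. The ensemble in Lemma~\ref{lem:pairing} is then fully separable, the seeds match with probability $1/N$, and the same calculation gives $\psep(\cW)\ge G/(3k^2)$.

\begin{corollary}\label{cor:eps}
For every $\varepsilon>0$ there is an entanglement-breaking wiretap channel with a classical adversary such that $\psep\le\varepsilon$ and $\p\ge1/\varepsilon$.
\end{corollary}

\begin{proof}
Let $\cW_\eta$ apply $\cW[k,k^2]$ with probability $\eta$, and otherwise give an erasure flag to both receivers. Conditioning on the erasure pattern shows that $\psep(\cW_\eta)\le\eta\,\psep(\cW[k,k^2])$, because marginals of fully separable states are fully separable. The erasures multiply both mutual informations in \eqref{eq:pair1} by $\eta^2$. For $\eta=k^{-1/4}$ we obtain $\psep(\cW_\eta)=O(k^{-1/4}\log^4k)$ and $\p(\cW_\eta)\ge\sqrt k/3$. Now take $k$ large.
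\end{proof}

\section{Quantum adversary Charlie}\label{sec:charlie}

We next exchange the outputs. Bob's output is then classical and does not depend on the register $\mathbb C^k$ at all. Entanglement helps by making Charlie's two fingerprints partly redundant.

\begin{theorem}\label{thm:charlie}
For every power of two $k\ge k_0$ and every integer $G\ge k^2$, the channel $\widetilde\cW=\widetilde\cW[k,G]$ is entanglement-breaking and has a classical legitimate receiver. With $\Gamma=NM\log q-\ell$, it satisfies
\[
\psep(\widetilde\cW)\le\Gamma+O\Big(\frac{G\log^4k}{k^2}\Big),\qquad
\p(\widetilde\cW)\ge\tfrac12\pinfo(\widetilde\cW^{\otimes2})\ge\Gamma+\frac G{3k}.
\]
In particular, $\p(\widetilde\cW)-\psep(\widetilde\cW)\ge G/(4k)$.
\end{theorem}

\begin{proof}
For the lower bound, use the paired input with $V=w$ and apply \eqref{eq:pair2}.

For the upper bound, take a separable ensemble. Since $V$ is a function of $\lambda$,
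\[
I(V:Y^n)-I(V:Q^n)=\big[I(\lambda:Y^n)-I(\lambda:Q^n)\big]+\big[I(\lambda:Q^n|V)-I(\lambda:Y^n|V)\big].
\]
The first bracket is at most $n\Gamma+O(n\beta)$ by \eqref{eq:sep2}. For each value of $V$, apply \eqref{eq:sep1} to the conditional ensemble with label $\lambda$. This bounds the second bracket by $O(n\beta)$. The last assertion holds because $k_0$ is large.
\end{proof}

\section{Discussion}\label{sec:discussion}

For entanglement-breaking wiretap channels, \cite[Theorem 1]{tbr} guarantees $\psep=\p$ when both receivers are classical. Theorems~\ref{thm:bob} and~\ref{thm:charlie} show that neither assumption can be dropped. For fixed $k$ and growing $G$, the gap in both theorems is a constant fraction of $\log|A|=\log k+12NM\ell$, with a constant that depends on $k$. The codes consume only one $k$-dimensional maximally entangled pair for every two uses. A bounded amount of entanglement thus yields an unbounded number of additional private bits, although the channel measures it immediately.

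Several questions remain. Our separable capacities are small but positive, and we do not know whether an entanglement-breaking channel can have $\psep=0<\p$. With classical Bob we have shown only an unbounded difference, since the common term $\Gamma$ dominates both rates. Can the ratio be unbounded there too? Finally, we made no attempt to optimize $k_0$, and it would be interesting to have an explicit example whose quantum input is a single qubit.

\appendix

\section{Existence of the fingerprints}\label{app:finger}

We prove Lemma~\ref{lem:finger} using Bonami's hypercontractive inequality \cite{odonnell}. It states that a real function $f$ of uniform independent signs, with Fourier coefficients $\hat f(S)$, satisfies $\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2$ for all $p\ge2$.

For $y\in\{\pm1\}^{G\times d}$, let $|\chi_y\rangle=\bigotimes_{g=1}^Gd^{-1/2}\sum_{j=1}^dy_{g,j}|j\rangle$. Given $0\le T\le\id$, put
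\[
f_T(y)=\langle\chi_y|T|\chi_y\rangle=\frac1D\sum_{u,v\in[d]^G}T_{uv}\prod_gy_{g,u_g}y_{g,v_g}.
\]
If $u$ and $v$ differ in $s$ places, the corresponding monomial has degree $2s$ and arises from exactly $2^sd^{G-s}$ pairs $(u,v)$. By Cauchy--Schwarz,
\[
\sum_S(d/2)^{|S|/2}\hat f_T(S)^2\le\frac{\tr T^2}{D}\le\frac{\tr T}D.
\]
Since $\sqrt{d/2}=k^3$, we get $\|f_T\|_{1+k^3}\le\sqrt{\tr T/D}$. Put $b=k^{-3}\log|\cX|=48\gamma(\log k)/k$, so that $b+2\le\gamma$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr_y\Big[f_T(y)>2^b\sqrt{\tr T/D}\Big]\le\frac1{|\cX|}.
\end{equation}

Choose independent uniform $y(x)$ for $x\in\cX$, and let $\psi_x=|\chi_{y(x)}\rangle\langle\chi_{y(x)}|$. For fixed $T$, the probability that the event in \eqref{eq:tail} occurs for at least $D^3$ labels is at most $1/(D^3)!$. By a volume bound, the set $\{0\le T\le\id\}$ contains a $1/D$-net in operator norm with at most $(1+2D)^{D^2}$ elements. So with probability greater than $1/2$, every element of the net has fewer than $D^3$ such exceptional labels.

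Suppose this holds, and let $T$ and $a$ be as in (i). A nearest net element $T'$ has $\tr T'/D\le2^{-a/2}+1/D\le2\cdot2^{-a/2}$. Every label that is not exceptional for $T'$ then satisfies
\[
\tr[T\psi_x]\le2^{b+1/2-a/4}+1/D\le2^{b+2-a/4}\le2^{-a/8}.
\]
This proves (i).

For independent $y,y'$, the mean of $|\langle\chi_y|\chi_{y'}\rangle|^2$ is $1/D$. The purity of $|\cX|^{-1}\sum_x\psi_x$ therefore has expectation at most $2/D$, and it is at most $4/D$ with probability at least $1/2$. Some choice of the $y(x)$ satisfies both this bound and (i), and for it $H(\E\,\psi_x)\ge\ell-2$. Finally, every $\psi_x\otimes\psi_x$ is supported on the tensor product of $G$ symmetric subspaces of $\mathbb C^d\otimes\mathbb C^d$. This space has dimension $(d(d+1)/2)^G\le2^{2\ell-0.9G}$, which proves (ii).\qed

\section{Comparison of fingerprints and hashes}\label{app:compare}

Let $\lambda$ be a finite random variable that determines a label $x\in\cX$ and a state $\rho_\lambda$ of a system $R$. Given $\lambda$, let $F$ be a fingerprint of $x$, let $Z=(h,h(x))$ be a hash of $x$, and let $R^m$ be in the state $\rho_\lambda^{\otimes m}$, all independently. The \emph{deficit} of the hash is
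\[
\Delta(Z)=\log q-I(\lambda:Z)=\log q-H(h(x)|h)\ge0.
\]
Likewise, $\Delta(Z|U)=\log q-I(\lambda:Z|U)$.

\begin{lemma}\label{lem:compare}
There are finitely many weights $c_m\ge0$, depending only on $k$ and $G$, with $\sum_{m\ge1}mc_m=O(\log^3k)$, such that every ensemble as above satisfies
\begin{align}
\ell-H(F)&\le\Delta(Z)+O(\gamma),\label{eq:cmp1}\\
I(F:R)&\le\sum_mc_mI(Z:R^m)+O(\gamma).\label{eq:cmp2}
\end{align}
\end{lemma}

The dimension of $R$ does not enter these bounds. This will allow $R$ to contain the outputs of arbitrarily many channel uses.

\begin{proof}
Frenkel's formula \cite{frenkel}, in the form given in \cite{ht}, states that
\[
D(\omega\|\omega')=\log e\int_1^\infty\Big(\frac{\tr(\omega-z\omega')_+}{z}+\frac{\tr(\omega'-z\omega)_+}{z^2}\Big)dz
\]
for states $\omega,\omega'$. By homogeneity it extends to positive operators of equal trace. If this trace is at most one and $\omega\le2^\ell\omega'$, we obtain
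\begin{equation}\label{eq:frenkel}
D(\omega\|\omega')\le\int_{8\gamma}^\ell\tr(\omega-2^a\omega')_+\,da+O(\gamma).
\end{equation}

\emph{Proof of \eqref{eq:cmp1}.} Take $\omega=\E\,\psi_x$ and $\omega'=\id/D$. Fix $a\in[8\gamma,\ell]$, and let $T$ project onto the positive part of $\omega-2^a\omega'$. Then $\tr T\le2^{-a}D$. Let $\mu$ be the probability that $x$ is one of the at most $D^3$ exceptional labels of Lemma~\ref{lem:finger}(i). We have
\[
\tr(\omega-2^a\omega')_+\le\mu+2^{-a/8}\le\mu+k^{-6}.
\]
Also $H(h(x)|h)\le1+3\ell\mu+6\ell(1-\mu)$, that is, $3\ell\mu\le\Delta(Z)+1$. Inserting these bounds in \eqref{eq:frenkel} gives \eqref{eq:cmp1}.

\emph{Proof of \eqref{eq:cmp2}, step 1: likely labels.} Let $\cS=\{y\in\cX:\Pr[x=y]\ge D^{-5}\}$. Put $J=x$ if $x\in\cS$, and $J=\bot$ otherwise. One can guess $J$ from $Z$ by looking for an element of $\cS$ with the observed hash value. The guess is wrong with probability at most $|\cS|/q\le1/D$, so Fano's inequality gives $H(J|Z)\le2$. Define
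\[
\omega=\E\big[1_{x\notin\cS}\,\psi_x\otimes\rho_\lambda\big],\qquad
\omega'=\frac{\id}D\otimes\E\big[1_{x\notin\cS}\,\rho_\lambda\big]\ge2^{-\ell}\omega.
\]
Given any value $J\ne\bot$, the system $F$ is pure. Therefore
\begin{equation}\label{eq:split}
I(F:R)\le I(J:R)+I(F:R|J)\le I(Z:R)+2+D(\omega\|\omega').
\end{equation}

\emph{Step 2: a test on one copy.} Fix $a\in[8\gamma,\ell]$, and let $T$ project onto the positive part of $\omega-2^a\omega'$. The operators
\[
T^\lambda=\tr_R[T(\id\otimes\rho_\lambda)],\qquad T_y=\tr_F[T(\psi_y\otimes\id)]
\]
lie between $0$ and $\id$. Put $f_\lambda(y)=\tr[T^\lambda\psi_y]=\tr[T_y\rho_\lambda]$. For $k^{-2}\le\theta\le1$, let $\cG_\theta$ be the event
\[
x\notin\cS,\qquad\tr T^\lambda\le2^{-a/2}D,\qquad f_\lambda(x)\ge\theta.
\]
We have $\E[1_{x\notin\cS}\tr T^\lambda]/D=\tr[T\omega']\le2^{-a}$. By Markov's inequality,
\begin{equation}\label{eq:layers}
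\tr(\omega-2^a\omega')_+\le\E\big[1_{x\notin\cS}f_\lambda(x)\big]\le2^{-a/2}+k^{-2}+\int_{k^{-2}}^1\Pr[\cG_\theta]\,d\theta.
\end{equation}
Set
\[
s=\Big\lceil\frac{16\log|\cX|}a\Big\rceil,\qquad
m=m(a,\theta)=\Big\lceil\frac{2s}\theta\Big\rceil=O\Big(\frac{\ell\log k}{a\theta}\Big).
\]
We claim that
\begin{equation}\label{eq:claim}
\ell\Pr[\cG_\theta]\le4I(Z:R^m)+8.
\end{equation}
To prove this in steps 3 and 4, we may assume $\Pr[\cG_\theta]\ge1/\ell$.

\emph{Step 3: amplification.} Let $L_y$ be the effect on $R^m$ that measures $\{T_y,\id-T_y\}$ on each copy and accepts if the first outcome occurs at least $s$ times. Fix $\lambda\in\cG_\theta$.

For $y=x$, the number of occurrences is binomial with mean at least $2s\ge32$. Chebyshev's inequality gives $\tr[L_x\rho_\lambda^{\otimes m}]\ge1/2$.

If instead $f_\lambda(y)\le2^{-a/8}$, then
\[
\tr[L_y\rho_\lambda^{\otimes m}]\le\binom ms2^{-as/8}\le\big(3ek^22^{-a/8}\big)^s\le2^{-as/16}\le\frac1{|\cX|},
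\]
where we used $m\le3k^2s$ and $2^{a/16}\ge k^3$. Lemma~\ref{lem:finger}(i), applied to $T^\lambda$, shows that at most $D^3$ labels escape this bound. Thus
\begin{equation}\label{eq:list}
\sum_y\tr[L_y\rho_\lambda^{\otimes m}]\le D^3+1.
\end{equation}

\emph{Step 4: a test on the hash.} For $Z=(h,z)$, let $S_Z$ be the sum of the $L_y$ over all $y\notin\cS$ with $h(y)=z$. Apply the effect $S_Z(\id+S_Z)^{-1}$ to $R^m$, and condition on $\cG_\theta$.

In the joint state of $ZR^m$ we always have $S_Z\ge L_x$. Operator monotonicity of $t/(1+t)$ gives $S_Z(\id+S_Z)^{-1}\ge L_x/2$. The test therefore accepts with probability at least $1/4$.

In the product of the two conditional marginals, we bound the effect by $S_Z$. For $y\notin\cS$,
\[
\Pr[h(x)=h(y)\mid\cG_\theta]\le\ell D^{-5}+1/q\le2\ell D^{-5}.
\]
By \eqref{eq:list}, the test now accepts with probability at most $2\ell D^{-5}(D^3+1)\le1/D$.

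Data processing gives $I(Z:R^m|\cG_\theta)\ge\ell/4-1$. Conditioning on a bit raises mutual information by at most one, so $\Pr[\cG_\theta]\,I(Z:R^m|\cG_\theta)\le I(Z:R^m)+1$. This proves \eqref{eq:claim}.

\emph{Step 5: integration.} Combining \eqref{eq:frenkel}--\eqref{eq:claim} yields
\[
I(F:R)\le I(Z:R)+\frac4\ell\int_{8\gamma}^\ell\int_{k^{-2}}^1I\big(Z:R^{m(a,\theta)}\big)\,d\theta\,da+O(\gamma).
\]
This defines the weights $c_m$. They satisfy
\[
\sum_mmc_m\le1+O(\log k)\int_{8\gamma}^\ell\frac{da}a\int_{k^{-2}}^1\frac{d\theta}\theta=O(\log^3k).\qedhere
\]
\end{proof}

We will need a conditional form of the lemma. Let a classical variable $U$ and an event $E$ of probability $\pi$ be generated from $\lambda$, independently of $F$, $Z$ and $R^m$. Apply the lemma given $E$ and each value of $U$, and average. Conditioning on the indicator of $E$ raises a mutual information or a deficit by at most $h_2(\pi)$, and both quantities are nonnegative on the complement of $E$. Hence
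\begin{align}
\pi\big[\ell-H(F|U,E)\big]&\le\Delta(Z|U)+h_2(\pi)+O(\pi\gamma),\label{eq:cond1}\\
\pi\,I(F:R|U,E)&\le\sum_mc_m\big[I(Z:R^m|U)+h_2(\pi)\big]+O(\pi\gamma).\label{eq:cond2}
\end{align}

\section{Upper bounds for separable inputs}\label{app:sep}

We now prove Proposition~\ref{prop:sep}. The auxiliary hashes, events and copies introduced below are generated from $\lambda$ with fresh randomness.

\subsection{Weights of the seeds}

Given $\lambda$, the seeds $\sigma_i$ are independent, with distributions $p_i$ that obey \eqref{eq:seed}. Let $\alpha$ range over the powers of two from $k^{-2}$ to $k^{-1}$, so that $\sum_\alpha\alpha\le2/k$. Write $\alpha(p)$ for the least such power that is at least $p$. Define
\[
\alpha_i=\alpha(p_i(\sigma_i)),\qquad\xi_i=(\sigma_i,\alpha_i).
\]
Then $H(\xi_i)=O(\log k)$. Since $\alpha(p)\le2p+k^{-2}$, the second bound in \eqref{eq:seed} gives
\begin{equation}\label{eq:collision}
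\sum_\alpha\alpha\Pr[\alpha_i\ge\alpha]\le2\,\E\,\alpha_i\le\frac{10}{k^2}.
\end{equation}

Let $F_{i\sigma}$ and $Z_{i\sigma}$ be a fingerprint and a fresh hash of $w_i(\sigma)$. Let $E_{i\sigma\alpha}$ be an event whose probability given $\lambda$ is $p_i(\sigma)/\alpha$ if $\alpha(p_i(\sigma))=\alpha$, and zero otherwise. Write $\pi_{i\sigma\alpha}$ for its unconditional probability. By construction,
\[
\Pr[\xi_i=(\sigma,\alpha)\mid\lambda]=\alpha\Pr[E_{i\sigma\alpha}\mid\lambda].
\]
Thus the events $\xi_i=(\sigma,\alpha)$ and $E_{i\sigma\alpha}$ induce the same conditional distribution of $\lambda$, and the first has probability $\alpha\pi_{i\sigma\alpha}$. Using $h_2(\pi)\le\pi\log(e/\pi)\le\pi\log(eN)+1/N$, we obtain
\begin{equation}\label{eq:weights}
\sum_{i,\sigma,\alpha}\alpha\,\pi_{i\sigma\alpha}=n,\qquad
\sum_{i,\sigma,\alpha}\alpha\,h_2(\pi_{i\sigma\alpha})\le n\Big(\log(eN)+\frac2k\Big)=O(n\gamma).
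\end{equation}

\subsection{Conditioning on a random number of hashes}

For $0\le t\le1$, let $K_t$ contain $\nu_{i\sigma}$ hashes of each entry $w_i(\sigma)$. The counts $\nu_{i\sigma}$ are independent Poisson variables of mean $t$, independent of $\lambda$.

Every bounded function $g$ of the counts satisfies $\frac d{dt}\E g(\nu)=\sum_{i,\sigma}\E[g(\nu+1_{i\sigma})-g(\nu)]$. Let $V'$ be a function of $\lambda$, and let $R$ be any system generated from $\lambda$. The chain rule then gives
\begin{equation}\label{eq:deriv}
\frac d{dt}I(R:K_t|V')=\sum_{i,\sigma}I(R:Z_{i\sigma}|K_tV')\ge0.
\end{equation}
Define the deficit of a list of hashes as its expected length times $\log q$, minus its mutual information with $\lambda$. In particular, $\Delta(Y^n)=nNM\log q-I(\lambda:Y^n)$. Taking $R=\lambda$ and $V'$ constant in \eqref{eq:deriv} gives
\begin{equation}\label{eq:deriv2}
\frac d{dt}\Delta(K_t)=\sum_{i,\sigma}\Delta(Z_{i\sigma}|K_t)\ge0.
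\end{equation}

If we keep at most $M$ hashes of each entry, $K_1$ becomes a random sublist of a variable distributed as $Y^n$. The expected number of discarded hashes per entry is
\[
\E(\nu_{i\sigma}-M)_+\le\E\binom{\nu_{i\sigma}}{M+1}=\frac1{(M+1)!}\le k^{-4}.
\]
Adding one hash to a list raises its deficit, and its information about $V$, by amounts between $0$ and $\log q$. As $Nk^{-4}\log q=O(\gamma)$, it follows that
\begin{equation}\label{eq:trunc}
I(V:K_1)\le I(V:Y^n)+O(n\gamma),\qquad\Delta(K_1)\le\Delta(Y^n)+O(n\gamma).
\end{equation}

Finally, let $\tau$ be an independent time with density $3t^2$ on $[0,1]$, and put $U=(\tau,K_\tau)$.

\begin{lemma}[Near-independence]\label{lem:decouple}
For every function $V'$ of $\lambda$,
\[
\sum_iH(F_i|\xi_iUV')-H(F^n|\xi^nUV')\le O(n\beta).
\]
\end{lemma}

\begin{proof}
Let $R_\alpha$ be a fresh copy of the system that consists of $\xi^n$ and of those $F_i$ with $\alpha_i\ge\alpha$. Its entropy is at most $\sum_i\big(H(\xi_i)+\ell\Pr[\alpha_i\ge\alpha]\big)$. By \eqref{eq:collision},
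\begin{equation}\label{eq:budget}
\sum_\alpha\alpha H(R_\alpha)=O(n\gamma).
\end{equation}

For each value of $\xi^n$, expand the entropy of $F^n$ by the chain rule, in order of decreasing $\alpha_i$. By strong subadditivity, the term for $F_i$ can only decrease if we condition on all $F_j$ with $j\ne i$ and $\alpha_j\ge\alpha_i$. Given $\lambda$ and $\xi_i=(\sigma,\alpha)$, these systems and the $\xi_j$ with $j\ne i$ are in the same state as a marginal of $R_\alpha$. The quantity in the lemma is therefore at most
\[
\sum_{i,\sigma,\alpha}\alpha\,\pi_{i\sigma\alpha}\,I(F_{i\sigma}:R_\alpha|UV',E_{i\sigma\alpha}).
\]
By \eqref{eq:cond2} and \eqref{eq:weights}, this is at most
\[
\sum_\alpha\alpha\sum_mc_m\sum_{i,\sigma}I(Z_{i\sigma}:R_\alpha^m|UV')+O(n\beta).
\]
Equation \eqref{eq:deriv} bounds the inner sum:
\[
\sum_{i,\sigma}I(Z_{i\sigma}:R_\alpha^m|UV')=\int_0^13t^2\frac d{dt}I(R_\alpha^m:K_t|V')\,dt\le3I(R_\alpha^m:K_1|V')\le3mH(R_\alpha).
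\]
The last step uses that $K_1$ and $V'$ are classical. The lemma now follows from \eqref{eq:budget} and $\sum_mmc_m=O(\log^3k)$.
\end{proof}

\subsection{Proof of \eqref{eq:sep1}}

We bound $H(F^n|\xi^nU)$ from above by $\sum_iH(F_i|\xi_iU)$, and $H(F^n|\xi^nUV)$ from below by Lemma~\ref{lem:decouple}. This gives
\begin{align*}
I(V:Q^n)&\le I(V:U)+H(\xi^n)+I(V:F^n|\xi^nU)\\
&\le I(V:U)+\sum_iI(V:F_i|\xi_iU)+O(n\beta).
\end{align*}
Next apply \eqref{eq:cond2} with $R=V$, noting that further copies of $V$ carry no further information. With $\delta=\frac2k\sum_mc_m=O(k^{-1}\log^3k)$, we get
\[
\sum_iI(V:F_i|\xi_iU)=\sum_{i,\sigma,\alpha}\alpha\,\pi_{i\sigma\alpha}I(V:F_{i\sigma}|U,E_{i\sigma\alpha})\le\delta\sum_{i,\sigma}I(V:Z_{i\sigma}|U)+O(n\beta).
\]
Put $\varphi(t)=I(V:K_t)$. Integration by parts gives $I(V:U)=\int_0^1(1-t^3)\varphi'(t)\,dt$. Using \eqref{eq:deriv} and $3\delta t^2-t^3\le4\delta^3$, we find
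\[
I(V:Q^n)\le\int_0^1(1-t^3+3\delta t^2)\varphi'(t)\,dt+O(n\beta)\le(1+4\delta^3)\varphi(1)+O(n\beta).
\]
If $\varphi(1)<I(V:Q^n)$, then $\varphi(1)\le n(\ell+\log N)$, and so $4\delta^3\varphi(1)=O(n\gamma)$. Whether or not this is the case, we conclude that $I(V:Q^n)\le\varphi(1)+O(n\beta)$. Together with \eqref{eq:trunc}, this proves \eqref{eq:sep1}.

\subsection{Proof of \eqref{eq:sep2}}

The system $F^n$ is pure given $\lambda$ and $\sigma^n$. Hence $I(\lambda:Q^n)\ge H(F^n|\sigma^n)\ge H(F^n|\xi^nU)$. We apply, in turn, Lemma~\ref{lem:decouple} with constant $V'$, then \eqref{eq:cond1} with \eqref{eq:weights}, then \eqref{eq:deriv2}, and finally \eqref{eq:trunc}:
\begin{align*}
n\ell-I(\lambda:Q^n)&\le\sum_{i,\sigma,\alpha}\alpha\,\pi_{i\sigma\alpha}\big[\ell-H(F_{i\sigma}|U,E_{i\sigma\alpha})\big]+O(n\beta)\\
&\le\frac2k\sum_{i,\sigma}\Delta(Z_{i\sigma}|U)+O(n\beta)\\
&\le\frac6k\Delta(K_1)+O(n\beta)\\
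&\le\Delta(Y^n)+O(n\beta).
\end{align*}
Since $\Delta(Y^n)=nNM\log q-I(\lambda:Y^n)$, this is \eqref{eq:sep2}.\qed

\end{document}
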